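\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\var}{\mathrm{Var}}

\begin{document}

\title{\textbf{Why does the big bang condition work?\\ One species at a time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
Sampling more species does not always make it possible to recover the trait of their common ancestor.
For a broad class of continuous trait models on nested trees of bounded height, Vu, Nguyen, Nguyen, Dinh and Ho showed that consistent recovery is possible exactly under the big bang condition.
We give a simpler proof of their theorem.
After rescaling, each new species is an unbiased measurement of the transformed trait at the point where it joins the tree, and the measurement errors are orthogonal.
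The big bang condition says precisely that a subsequence of these points tends to the root.
Sufficiency then follows from Pythagoras' theorem, with no covariance estimates, and necessity from a single inequality.
The argument also gives almost sure convergence and extends to models with infinite variance.

\medskip
\textbf{Keywords:} ancestral state reconstruction, consistency, big bang condition, martingale differences, stable model.
\end{abstract}

\section{Introduction}

In ancestral state reconstruction, a trait is measured at the leaves of an evolutionary tree and its value at the root is to be inferred.
A typical example is the body mass of early mammals \citep{elliot}.
A method is \emph{consistent} if its error tends to zero in probability as species are added.
Related species carry overlapping information, so the shape of the tree decides whether such a method exists.

For Brownian motion, \citet{ane} characterized consistency of the maximum likelihood estimator through the covariance matrix of the leaves.
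For discrete traits, \citet{gascuel} obtained consistency on well-spread trees, in which a typical pair of leaves shares little history.
\citet{fanroch} then found the exact criterion on nested trees of bounded height.
This is the big bang condition, which asks for unboundedly many lineages arbitrarily close to the root.
\citet{hodinh} showed that the same criterion governs Brownian motion.
\citet{vu} extended it to a class containing the Ornstein--Uhlenbeck (OU), reflected Brownian motion (RBM), bounded Brownian motion (BBM) and Cox--Ingersoll--Ross (CIR) models.

The last three papers prove sufficiency by a common plan.
They extract larger and larger subtrees that branch only near the root, bound the covariance of each pair of leaves in terms of their shared history, and sum over the pairs.
They prove necessity by bounding a total variation distance.

In this paper, we prove the theorem of \citet{vu} by following the species in the order in which they are sampled.
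The key step is to correct each observation for the evolution along its \emph{newly added edge only}.
Earlier estimators correct for the whole path from the root \citep{fanrochtkf,vu}, which leaves correlated errors.
The errors on the new edges are exactly orthogonal, on every tree, so there are no covariances to bound and no subtrees to construct.
For necessity, we keep the idea of \citet{fanroch} that the top of the tree eventually stops changing.
We replace the total variation calculation by the classical two-point testing inequality \citep[see][]{lecam}, which takes one line to prove.

Orthogonalization itself is an old device.
It underlies the independent contrasts of \citet{felsenstein}, and averaging a subsequence that is close to a martingale difference sequence is a known route to the Banach--Saks theorem \citep{freniche}.
Our proof of the main theorem uses no result from any of these papers.

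\section{Mathematical formulation}

We work in the setting of \citet{vu}.
Trees are finite and rooted, with known topology and known positive edge lengths.
Edges are regarded as line segments, and the \emph{depth} of a point is its distance from the root.
The sequence $(\T_n)_{n\ge1}$ is nested: $\T_n$ is the union of the paths from a common root to the leaves $1,\dots,n$.
All depths are at most $h^*<\infty$.

Let $\T_0$ be the root alone.
Then $\T_n$ is obtained by attaching one edge to $\T_{n-1}$, at a point other than the leaves $1,\dots,n-1$.
We write
\[
a_n=\text{depth of the attachment point},\qquad \ell_n=\text{length of the new edge}.
\]
Thus $a_1=0$ and $a_n+\ell_n\le h^*$.
For a tree $\T$, let $\partial\T$ be its set of leaves and $\T(s)$ the tree formed by its points of depth at most $s$.

\begin{definition}[big bang condition]
The big bang condition holds if, for every $s>0$, $|\partial\T_n(s)|\to\infty$ as $n\to\infty$.
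\end{definition}

The trait follows a known time-homogeneous Markov process $\{Y(t)\}_{t\ge0}$ on $\St\subset\mathbb R$, started at the root from an unknown value $\rho$.
At a branch point, the descending lineages continue independently from the current value.
Let $\mathbf Y_\T$ be the vector of values at the leaves of $\T$.
The regularity conditions of \citet{vu} are as follows.

\begin{itemize}
\item[$(A_1)$]
There are a continuous injection $\phi:\St\to\mathbb R$ with continuous inverse, and continuous functions $u>0$ and $v$ with $u(0)=1$ and $v(0)=0$, such that
\begin{align}
\E[\phi(Y(t))\mid Y(0)=y]&=u(t)\phi(y)+v(t), \label{mean}\\
\var[\phi(Y(t))\mid Y(0)=y]&\le Ct\qquad(0\le t\le h^*). \label{var}
\end{align}

\item[$(A_2)$]
For every tree $\T$ and root value $\rho$, the vector $\mathbf Y_\T$ has a density $f_{\rho,\T}$.
For every $\T$, there are $\rho_1\ne\rho_2$ whose densities overlap nontrivially, that is,
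$\int\min\{f_{\rho_1,\T},f_{\rho_2,\T}\}>0$.
\end{itemize}

We allow $C$ to depend on the starting value $y$, as it does in the RBM and CIR models.

\section{A necessary and sufficient condition for consistent reconstruction}

\begin{definition}
Estimators $\hat\rho_n=\hat\rho_n(\mathbf Y_{\T_n})$ are consistent if $\hat\rho_n\to\rho$ in probability for every root value $\rho\in\St$.
\end{definition}

\begin{theorem}[\citealp{vu}]\label{main}
Under $(A_1)$ and $(A_2)$, a consistent estimator of the ancestral state exists if and only if the big bang condition holds.
\end{theorem}

We begin by counting leaves.
If $a_n\ge s$, then $\T_n(s)=\T_{n-1}(s)$.
If $a_n<s$, the new edge adds exactly one leaf to the truncated tree.
Hence $|\partial\T_n(s)|=|\{i\le n:a_i<s\}|$, and so
\begin{equation}\label{bb}
\text{the big bang condition holds}\iff\liminf_{n\to\infty}a_n=0.
\end{equation}
Sections \ref{nec} and \ref{suf} prove the two directions of Theorem \ref{main}.

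\subsection{Necessary condition}\label{nec}

\begin{theorem}\label{thmnec}
If $(A_2)$ holds and the big bang condition fails, then no estimator is consistent.
\end{theorem}

\begin{proof}
By \eqref{bb}, there is $s>0$ such that $\T_n(s)$ is one fixed tree $\T$ for all large $n$.
Take $\rho_1<\rho_2$ from $(A_2)$ for this tree, and let $c$ be their midpoint.
Every leaf of $\T_n$ is a leaf of $\T$ or descends from one.
So, by the Markov property, for any estimator the function
$g_n(y)=P(\hat\rho_n>c\mid\mathbf Y_\T=y)\in[0,1]$
does not depend on $\rho$.
Therefore
\[
P_{\rho_1}(\hat\rho_n>c)+P_{\rho_2}(\hat\rho_n\le c)
=\int\big[g_nf_{\rho_1,\T}+(1-g_n)f_{\rho_2,\T}\big]
\ge\int\min\{f_{\rho_1,\T},f_{\rho_2,\T}\}.
\]
The right side is a positive constant, while consistency would make the left side tend to zero.
\end{proof}

\subsection{Sufficient condition}\label{suf}

\begin{theorem}\label{thmsuf}
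If $(A_1)$ and the big bang condition hold, then there is a consistent estimator.
\end{theorem}

\begin{proof}
Let $Y_n$ be the trait at leaf $n$, and $B_n$ the unobserved trait at its attachment point.
Let $\F_n$ be the $\sigma$-field generated by the trait at all points of $\T_n$.
By \eqref{mean}, applied along the new edge,
\begin{equation}\label{key}
X_n:=\frac{\phi(Y_n)-v(\ell_n)}{u(\ell_n)}
\qquad\text{satisfies}\qquad
\E[X_n\mid\F_{n-1}]=\phi(B_n).
\end{equation}
The error $D_n=X_n-\phi(B_n)$ thus has mean zero given $\F_{n-1}$, and $D_1,\dots,D_{n-1}$ are $\F_{n-1}$-measurable.
So the errors are orthogonal.
By \eqref{key} and \eqref{var}, $\E D_n^2\le\var X_n\le K:=Ch^*/\min_{[0,h^*]}u^2$.

By \eqref{bb}, there are $1=n_1<n_2<\cdots$ with $a_{n_j}\to0$.
Let $\bar X_k$ be the average of $X_{n_1},\dots,X_{n_k}$.
The triangle inequality and Pythagoras' theorem in $L^2$ give
\[
\|\bar X_k-\phi(\rho)\|_2\le\sqrt{\frac Kk}+\frac1k\sum_{j=1}^k\|\phi(B_{n_j})-\phi(\rho)\|_2 .
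\]
The summands tend to zero, because $\phi(B_{n_j})$ has mean $u(a_{n_j})\phi(\rho)+v(a_{n_j})\to\phi(\rho)$ and variance at most $Ca_{n_j}\to0$.
Hence $\bar X_k\to\phi(\rho)$ in $L^2$.

It remains to invert $\phi$, allowing for $\bar X_k\notin\phi(\St)$.
For $n_k\le n<n_{k+1}$, let $\hat\rho_n$ be the first term $q$ of a fixed dense sequence in $\St$ with
$|\phi(q)-\bar X_k|<\operatorname{dist}(\bar X_k,\phi(\St))+1/k$.
Then $|\phi(\hat\rho_n)-\phi(\rho)|\le2|\bar X_k-\phi(\rho)|+1/k\to0$ in probability.
Since $\phi^{-1}$ is continuous, $\hat\rho_n$ is consistent.
\end{proof}

This completes the proof of Theorem \ref{main}.
When $\phi(\St)=\mathbb R$, the last paragraph can be replaced by setting $\hat\rho_n=\phi^{-1}(\bar X_k)$.
Otherwise the estimator of \citet{vu} needs such a rounding step too: under the RBM model, for instance, $\phi^{-1}$ is the square root and the average may be negative.

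\section{Applications}

The identity \eqref{key} gives more than Theorem \ref{main}.
Nothing in this section is needed for the proof above.

\subsection{Almost sure convergence}

\begin{theorem}
Assume $(A_1)$ and the big bang condition.
For $j\ge2$, let $n_j$ be the first $n>n_{j-1}$ with $a_n<j^{-2}$.
Then the estimator of Theorem \ref{thmsuf} converges to $\rho$ almost surely.
\end{theorem}

\begin{proof}
The variances of $\phi(B_{n_j})$ are summable and their means tend to $\phi(\rho)$, so $\phi(B_{n_j})\to\phi(\rho)$ almost surely.
The martingale $\sum_{j\le k}D_{n_j}/j$ is bounded in $L^2$, so it converges almost surely.
By Kronecker's lemma, $k^{-1}\sum_{j\le k}D_{n_j}\to0$ almost surely.
Thus $\bar X_k\to\phi(\rho)$, and then $\hat\rho_n\to\rho$, almost surely.
\end{proof}

\subsection{Models without a variance bound}

Condition $(A_1)$ implies that, from every starting value,
\begin{equation}\label{cont}
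Y(t)\to Y(0)\quad\text{in probability as }t\downarrow0 .
\end{equation}
This weaker property can take the place of the variance bound.

\begin{theorem}\label{novar}
Theorem \ref{main} remains true when \eqref{var} is replaced by \eqref{cont}.
\end{theorem}

\begin{proof}
Theorem \ref{thmnec} does not use \eqref{var}, so it is enough to show that $\bar X_k\to\phi(\rho)$ in $L^1$ under the big bang condition.
For $t\le h^*$, \eqref{mean} gives
\[
\phi(Y(t))=\frac{\E[\phi(Y(h^*))\mid Y(t)]-v(h^*-t)}{u(h^*-t)} .
\]
The conditional expectations of one integrable variable are uniformly integrable, and $v$ and $1/u$ are bounded on $[0,h^*]$.
Hence $\{\phi(Y(t))\}_{t\le h^*}$ is uniformly integrable.
So are $\{\phi(B_n)\}$ and $\{X_n\}$, because $B_n$ and $Y_n$ have the laws of $Y(a_n)$ and $Y(a_n+\ell_n)$.
With \eqref{cont}, this shows that $\phi(B_{n_j})\to\phi(\rho)$ in $L^1$.

For the errors we use the standard truncation argument \citep[see][]{chow}.
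Put $X_n'=X_n\mathbf 1\{|X_n|\le R\}$ and $D_n'=X_n'-\E[X_n'\mid\F_{n-1}]$.
The $D_n'$ are orthogonal, $\|D_n'\|_2\le R$, and $\|D_n-D_n'\|_1\le2\|X_n-X_n'\|_1$ by \eqref{key}.
Therefore
\[
\Big\|\frac1k\sum_{j=1}^kD_{n_j}\Big\|_1\le\frac R{\sqrt k}+2\sup_n\E\big[|X_n|\mathbf 1\{|X_n|>R\}\big].
\]
Letting $k\to\infty$ and then $R\to\infty$ finishes the proof.
\end{proof}

\subsection{The OU, CIR, RBM, BBM and stable models}

A process with right-continuous paths satisfies \eqref{cont}.
Condition $(A_2)$ holds if the process has transition densities that are positive on the interior of an interval $\St$.
The following models have both properties when their rate parameters, and $\mu$ in the CIR model, are positive.
Theorem \ref{novar} therefore requires only the mean formula \eqref{mean}.

\begin{center}
\begin{tabular}{lccc}
\hline
Model & $\phi(y)$ & $u(t)$ & $v(t)$\\
\hline
OU or CIR, with drift $\alpha(\mu-y)$ & $y$ & $e^{-\alpha t}$ & $\mu(1-e^{-\alpha t})$\\
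RBM on $[0,\infty)$ & $y^2$ & $1$ & $\sigma^2t$\\
BBM on $[0,1]$ & $\cos\pi y$ & $e^{-\pi^2\sigma^2t/2}$ & $0$\\
Symmetric stable, index in $(1,2)$ & $y$ & $1$ & $0$\\
\hline
\end{tabular}
\end{center}

The first three rows are the choices of \citet{vu}.
The first is the usual mean of a diffusion with linear drift.
For the next two, write $Y=|W|$ and $Y=\operatorname{dist}(W,2\mathbb Z)$ respectively, where $W$ is a Brownian motion with variance parameter $\sigma^2$.
Then $\phi(Y)$ equals $W^2$ or $\cos\pi W$, whose means are Gaussian integrals.
The last row is the model of \citet{elliot}, whose increments are integrable and symmetric but have infinite variance.
In all five models, the big bang condition is necessary and sufficient for consistent reconstruction.

\section{Discussion and Conclusion}

Consistency depends on the tree only through the attachment depths $a_n$.
If they eventually stay away from zero, all information about the root passes through one fixed finite tree, and two root values cannot be told apart with certainty.
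If they tend to zero along a subsequence, those species measure quantities converging to $\phi(\rho)$ with orthogonal errors, and a running average recovers the root.

Compared with the proof of \citet{vu}, one subsequence replaces the family of subtrees, and the identity \eqref{key} replaces the analysis of pairs of leaves and their common ancestors.
One inequality replaces the identities for total variation distance, the proof that it contracts, and the passage from that distance to estimators.

Our estimator discards observations and is not meant to be efficient.
It also relies on known edge lengths.
The questions raised by \citet{vu} about the maximum likelihood estimator and about unknown edge lengths are not addressed here.

\end{document}
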